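# DICO: Clustering Features meet Compressed Sensing for k-means with deletions

Claude

*Autonomous unpublished manuscript*

We give a deterministic streaming algorithm, DICO, that maintains a $(k,\varepsilon)$-coreset for the k-means problem while points of $\{0,\dots,\Delta-1\}^d$ are inserted *and deleted*. For constant $d$, its memory in words and the size of its coreset are
$$\mathcal O\big(k\cdot\log\Delta\cdot\varepsilon^{-\beta}\log^5(1/\varepsilon)\big),\qquad \beta=\max\{2d/3,\ d-1\}.$$
BICO [8] has the bound $\mathcal O(k\cdot\log n\cdot\varepsilon^{-(d+2)})$ and supports only insertions.

The factor $k\varepsilon^{-\beta}$ is optimal. Every deterministic algorithm that supports deletions needs $\Omega(k\varepsilon^{-\beta})$ words, already on streams of polynomial length. For $d\ge3$, randomization lowers the exponent of the memory to $2(d-1)/(d+1)$. Deletions can therefore be handled with memory subquadratic in $1/\varepsilon$ in every constant dimension.

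## 1 Introduction

In k-means clustering, a point set $P\subset\mathbb R^d$ is to be represented by $k$ centers, and each point pays its squared distance to the nearest one. When $P$ arrives as a stream that is too long to store, one keeps a summary instead. A *coreset* is a summary with a particularly strong guarantee: it is a small weighted set on which every choice of centers costs almost as much as on $P$.

BIRCH [29] summarizes groups of points by Clustering Features. Fichtenberger, Gillé, Schmidt, Schwiegelshohn and Sohler [8] showed how to choose the groups so that a coreset results. Their algorithm BICO is deterministic, processes one point at a time, and keeps $\mathcal O(k\log n\cdot\varepsilon^{-(d+2)})$ Clustering Features. We determine how far this exponent can be lowered by a deterministic algorithm that also lets points leave the data set.

**Related Work.** For insertion-only streams, randomized algorithms match sampling-based offline coreset sizes with a number of words independent of $n$ [6, 28]. Deterministic algorithms follow from merge & reduce [14, 5]. These methods do not support deletions.

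The coreset algorithms for streams with deletions are randomized. Frahling and Sohler [9] obtain size $\mathcal O(k\log n\cdot\varepsilon^{-(d+2)})$. Braverman et al. [3] use space $k\varepsilon^{-2}\operatorname{poly}(d\log\Delta)$ for k-median. For k-means, Hu, Song, Yang and Zhong [15] compute a coreset of size $\tilde{\mathcal O}(k\varepsilon^{-2}d^4\log^2\Delta)$ in space $\tilde{\mathcal O}(k)\operatorname{poly}(d,\log\Delta,1/\varepsilon)$. All these bounds are at least quadratic in $1/\varepsilon$. Streams chosen by an adaptive adversary are studied in [13].

Indyk and Price [16] apply sparse recovery to a hierarchy of grids for k-median. Compressive clustering [12] bounds the excess risk of centers learned from random moments. The link between deterministic sketches and widths appears in [25], and widths of convex functions and of ridge functions are studied in [22, 27]. We use the inequality of Kashin, Garnaev and Gluskin [21, 11], its classical scale-by-scale application to function classes, and Maurey's sampling argument [26].

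Lower bounds for deletions often proceed by reduction to linear sketches [10, 23], where the length of the stream is a delicate issue [19, 18]. We give a direct argument, related to the fooling sets of [4]. Its geometric part uses averaging as in rigidity arguments for widths [24].

**Our Contribution.** We construct a single generalized Clustering Feature that serves all sets of $k$ centers. It is a fixed linear image of the input with
$$M=\mathcal O\big(k\log\Delta\cdot\varepsilon^{-\beta}\log^5(1/\varepsilon)\big)$$
entries, and every weighted set with the same image is a coreset (Theorem 5). A coreset with at most $M+1$ points can be extracted in polynomial time (Corollary 9). Any offline construction may then shrink it further. Theorem 10 is the lower bound, and Theorem 13 is the randomized bound.

| | Deletions | Deterministic | Exponent of $1/\varepsilon$ |
|---|---|---|---|
| BICO [8] | no | yes | $d+2$ |
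| Hu et al. [15] | yes | no | at least $2$ |
| Corollary 9, Theorem 10 | yes | yes | $\max\{2d/3,d-1\}$, optimal |
| Theorem 13 ($d\ge3$) | yes | no | $2(d-1)/(d+1)$ |

For example, in the plane the exponent of BICO drops from $4$ to $4/3$. If $\Delta\le n^{\mathcal O(1)}$, the factor $k\log n$ does not grow. The main difficulty is to obtain *relative* error with size *linear* in $k$. Arbitrarily many points may lie near a center at almost no cost, and they must not disturb what the summary knows about the other points.

## 2 Preliminaries

**The k-means problem.** The dimension $d$ is constant. The symbols $\mathcal O$, $\Omega$, $\lesssim$ and the constants $c_0,c_1,\dots$ depend only on $d$. Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $0<\varepsilon\le1/2$.

Let $U=\{0,\dots,\Delta-1\}^d$, where $\Delta=2^L\ge2$ and $k\le\Delta^d$. A *dynamic stream* consists of at most $n$ insertions and deletions of points of $U$, and only points that are present can be deleted. It defines a multiset $P$ with multiplicity vector $x\in\mathbb Z_{\ge0}^U$. A word has $\mathcal O(\log(n\Delta/\varepsilon))$ bits.

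A *center set* is a nonempty set $C\subset\mathbb R^d$ with $|C|\le k$. Put $f_C(p)=\operatorname{dist}(p,C)^2$, so that $\operatorname{cost}(P,C)=\langle f_C,x\rangle$. The least cost is $OPT$. If $P$ has more than $k$ distinct points, two of them share a center, so either $OPT=0$ or $OPT\ge1/2$. For a vector $e$, we write $|e|$ for its entrywise absolute value.

**Coresets.** We identify weighted subsets of $U$ with their weight vectors.

**Definition 1** ([14]). *A vector $w\in\mathbb R_{\ge0}^U$ is a $(k,\varepsilon)$-coreset of $P$ if $|\langle f_C,w-x\rangle|\le\varepsilon\langle f_C,x\rangle$ for every center set $C$. Its size is the size of its support.*

**Clustering Features.** BIRCH stores the sums of $1$, $p$ and $\|p\|^2$ over a point set, which determine its cost for one center. We allow sums of other functions.

**Definition 2.** *For a matrix $\Phi\in\mathbb R^{M\times U}$, the generalized Clustering Feature of $P$ is $CF_P=(|P|,\Phi x)$.*

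**Sign matrices.** A *random sign matrix* with $q$ rows and $N$ columns has unbiased, $2q$-wise independent entries $\pm1/\sqrt q$. We take $q$ to be a power of four. The matrix is specified by a *seed* of $\mathcal O(q\log(qN))$ bits, namely a polynomial over a binary field.

The following fact is the Johnson–Lindenstrauss lemma with limited independence [20], applied to a net as in [1].

**Fact 3.** *There is an absolute constant $c_0>0$ such that the following holds. If $\Psi$ is a random sign matrix with $q$ rows and $V$ is a subspace of dimension at most $c_0q$, then with probability at least $1-2e^{-c_0q}$, all $v\in V$ satisfy $\|v\|/2\le\|\Psi v\|\le2\|v\|$.*

In this case we say that $\Psi$ *preserves* $V$. We also need a weighted form of Maurey's argument.

**Lemma 4.** *Let $v=v_0+\sum_\alpha u_\alpha\alpha$, where $\alpha$ ranges over finitely many unit vectors with $\|\Psi\alpha\|\le2$. Let $j_\alpha\ge1$ and $\sum_\alpha|u_\alpha|j_\alpha\le A$. Suppose that $\Psi$ preserves $\operatorname{span}(\{v_0\}\cup J)$ whenever $|J|\le s$ and $\sum_{\alpha\in J}j_\alpha\le4s$. Then*
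$$\|v\|\le2\|\Psi v\|+10A/\sqrt s.$$

*Proof.* We may assume $A>0$. Draw $s$ independent vectors, each equal to $A\operatorname{sign}(u_\alpha)\alpha$ with probability $|u_\alpha|/A$, and to zero with the remaining probability. Let $v'$ be $v_0$ plus their mean. Then
$$\mathbb E\|v-v'\|^2\le A^2/s,\qquad \mathbb E\|\Psi(v-v')\|^2\le4A^2/s,$$
and the expected sum of the drawn $j_\alpha$ is at most $s$. By Markov's inequality, there is an outcome in which all three quantities are at most four times these bounds. For this outcome,
$$\|v\|\le2\|\Psi v'\|+2A/\sqrt s\le2\|\Psi v\|+10A/\sqrt s.\qquad\square$$

By Fact 3 and a union bound, a random sign matrix $G$ with $N\ge2$ columns and $\mathcal O(m\log N)$ rows preserves all coordinate subspaces of dimension at most $m$ with probability at least $0.999$. Lemma 4, applied to the standard basis, then gives Kashin's inequality
$$\|y\|\le2\|Gy\|+10\|y\|_1/\sqrt m\qquad\text{for all }y\in\mathbb R^N.\tag{1}$$

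## 3 DICO: Combining Clustering Features and Compressed Sensing

A point can easily be subtracted from a Clustering Feature. What prevents deletions in BICO is the grouping: it is adapted to the current value of $OPT$, and groups cannot be split when $OPT$ drops. We therefore describe the input on a fixed hierarchy of grids and compress this description twice, first within each cell and then across all cells. After the first compression, a cell affects only few coordinates, however many points it holds. The second compression can then tolerate arbitrary contents in the cells near the centers.

**The basic algorithm.** A *cell* of side $R\in\{1,2,4,\dots,\Delta\}$ is a dyadic cube $Q=o_Q+[0,R)^d\subseteq[0,\Delta)^d$. Let $\tau=\Theta(1/\varepsilon)$ be a power of two, to be fixed below, and let $\lambda=1+\log\tau$. The *resolution* $t$ always ranges over the $\lambda$ values $1,2,4,\dots,\tau$.

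Divide $Q$ into $t^d$ equal cubes and call their $(t+1)^d$ vertices the *nodes*. Let $I_tf$ be the piecewise multilinear interpolant of a function $f$ at the nodes. For $p\in Q$, let $\varphi_{Q,t}(p)$ be the vector of interpolation weights. It is a probability vector with at most $2^d$ nonzero entries. For $e\in\mathbb R^U$, put
$$y_{Q,t}(e)=\sum_{p\in Q\cap U}e_p\,\varphi_{Q,t}(p).$$

We use the following parameters.

- If $d\le2$, let $\rho$ be the least power of two with $\rho\ge\tau^{2/3}$, and let $m=\rho^d$.
- If $d\ge3$, let $\rho=1$ and $m=\lambda^2\tau^{d-1}$.

In both cases, $\rho\le\tau$ and $\rho^d\le m\lesssim\lambda^2\tau^\beta$. Set $s=kLm\lambda^2$ and $\theta_t=\max\{1,\rho/t\}$.

Let $G$ be a sign matrix with $(\tau+1)^d$ columns and $\mathcal O(m\lambda)$ rows that satisfies (1). For $t>\rho$, let $G_t$ consist of its first $(t+1)^d$ columns. For $t\le\rho$, let $G_t$ be the identity.

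A pair $(Q,t)$ is a *block*, and its *reach* is $r=\theta_tR$. The vector $z(e)$ is the concatenation, over all blocks, of
$$z_{Q,t}(e)=r^2\,G_t\,y_{Q,t}(e).$$
Finally, set $\Phi e=\Psi z(e)$, where $\Psi$ is a sign matrix with $M=\Theta(s\lambda)$ rows, chosen in Lemma 7. Only $CF_P$ and the two seeds are stored.

**Algorithm 1:** Update mechanism

```
input: a point p, and σ = +1 (insertion) or σ = −1 (deletion)
1  Add σ to the number of points;
2  for all blocks (Q,t) with p ∈ Q do
3      Let Ψ' be the columns of Ψ that belong to (Q,t);
4      Add σ · r² · Ψ' G_t φ_{Q,t}(p) to the stored vector Φx;
```

To cover centers far outside the grid, put $\kappa_C=\max\{1,\operatorname{dist}([0,\Delta]^d,C)^2/\Delta^2\}$.

**Theorem 5.** *Let $\beta=\max\{2d/3,d-1\}$. There are $\tau$, $G$ and $\Psi$ with $M=\mathcal O(k\log\Delta\cdot\varepsilon^{-\beta}\log^5(1/\varepsilon))$, and a number $K\le M^{\mathcal O(1)}$, such that*
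$$|\langle f_C,e\rangle|\le\frac\varepsilon8\langle f_C,|e|\rangle+\kappa_CK\|\Phi e\|\tag{2}$$
*for all $e\in\mathbb R^U$ and all center sets $C$. Consequently, every $w\ge0$ with*
$$K\|\Phi(x-w)\|\le\varepsilon\cdot OPT/(2d)\tag{3}$$
*is a $(k,\varepsilon)$-coreset of $P$. If $OPT=0$, then (3) forces $w=x$.*

The proof needs two lemmas. The first bounds the interpolation coefficients of $f_C$, regardless of how many Voronoi regions meet a cell.

Fix $C$ and a cell $Q$ of side $R$. Write $f=f_C$ and $D_Q=R+\sup_{p\in Q}\operatorname{dist}(p,C)$. Let $a_1$ be the vector of values of $f$ at the corners of $Q$. For $t\ge2$, let $a_t$ be the vector of values of $f-I_{t/2}f$ at the nodes of resolution $t$. Since $I_tI_{t/2}=I_{t/2}$, we have
$$I_\tau f(p)=\sum_t\langle a_t,\varphi_{Q,t}(p)\rangle.\tag{4}$$

**Lemma 6.** *On $Q$ we have $|f-I_\tau f|\lesssim D_QR/\tau$. Moreover, $\|a_t\|\lesssim D_QR\,t^{(d-3)/2}$ for $t\ge2$.*

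*Proof.* Write $D=D_Q$ and $h=R/t$. The function $f$ is $2D$-Lipschitz on the closure of $Q$. This gives the first claim and $\|a_t\|_\infty\lesssim Dh$.

For a node $v$ with two neighbors in direction $i$, let $\delta_i(v)$ be $f(v)$ minus the mean of $f$ at these neighbors. The function $f(p)-\|p\|^2$ is a minimum of affine functions and hence concave, so $\delta_i(v)\ge-h^2$. Along a line of nodes in direction $i$, the sum of the $\delta_i(v)$ telescopes and is at most $2Dh$. The sum of their absolute values along the line is thus at most $2Dh+2th^2\le4Dh$. There are $(t+1)^{d-1}$ such lines.

Let $A_i$ be the operator that replaces the value at each node with odd $i$-th index by the mean of its two neighbors in direction $i$. Its $\ell_1$ operator norm is at most $2$. On the nodes we have $I_{t/2}f=A_1\cdots A_df$, and so
$$a_t=\sum_{i=1}^dA_1\cdots A_{i-1}(f-A_if).$$
Each entry of $f-A_if$ is $\delta_i(v)$ or zero. Hence $\|a_t\|_1\lesssim Dh\,t^{d-1}$, and
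$$\|a_t\|^2\le\|a_t\|_\infty\|a_t\|_1\lesssim D^2R^2t^{d-3}.\qquad\square$$

The second lemma controls the outer compression. An *atom* is a column of $G_t$, placed in the coordinates of a block $(Q,t)$. Atoms are unit vectors. Define
$$\bar D_C(p)=\min\{\operatorname{dist}(p,C),\Delta\},\qquad E_C(e)=\sum_{p\in U}|e_p|\,\bar D_C(p)^2.$$

**Lemma 7.** *With probability at least $0.999$, a random sign matrix $\Psi$ with $M=\Theta(s\lambda)$ rows satisfies $\|\Psi\alpha\|\le2$ for all atoms $\alpha$, and*
$$\|z(e)\|\lesssim\|\Phi e\|+E_C(e)/\sqrt{kLm}$$
*for all $e\in\mathbb R^U$ and all center sets $C$.*

*Proof.* Call $Q$ *$u$-close* if $o_Q+[-u,R+u)^d$ contains a center. Otherwise all points of $Q$ have distance at least $u$ from $C$. The *depth* of a block $(Q,t)$ of reach $r$, and of its atoms, is the least integer $j\ge0$ such that $2^jr>\Delta$ or $Q$ is $2^jr$-close.

The depths are determined by the integer parts of the centers in $[-\Delta,2\Delta)^d$. So only $2^{\mathcal O(kL)}$ assignments of depths occur.

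Fix one assignment. For given $R$ and $t$, at most $k(3\cdot2^j\theta_t)^d$ blocks have depth at most $j$. This also holds if $2^jr>\Delta$, because then there are fewer than $(2^j\theta_t)^d$ cells of side $R$. For given $R$ and $t$, the blocks of depth zero therefore have $\mathcal O(k\rho^d)$ coordinates if $t\le\rho$, and $\mathcal O(km\lambda)$ coordinates otherwise. Over all $R$ and $t$, these coordinates span a space $V_0$ of dimension $\mathcal O(s)$.

Call a set $J$ of atoms *admissible* if $|J|\le s$ and its depths sum to at most $4s$. To count these sets, give an atom of depth $j$ the weight $\pi_\alpha=\tau^{-d}2^{-(d+1)j}$. Since $\theta_tt\le\tau$, there are $\mathcal O(kL\lambda\,2^{jd}\tau^d)$ atoms of depth $j$. Thus $\sum_\alpha\pi_\alpha\lesssim s$, and
$$\sum_J\prod_{\alpha\in J}\pi_\alpha\le\prod_\alpha(1+\pi_\alpha)\le2^{\mathcal O(s)}.$$
An admissible set contributes at least $\tau^{-ds}2^{-4(d+1)s}$ to the left side. Hence there are $2^{\mathcal O(s\lambda)}$ admissible sets.

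By Fact 3 and a union bound, with probability at least $0.999$ the matrix $\Psi$ preserves $V_0+\operatorname{span}J$ for all assignments and all admissible $J$. Single atoms are admissible, because depths are at most $L+1$. This proves the first claim.

Now fix $e$ and $C$. Write $z(e)=v_0+\sum_\alpha u_\alpha\alpha$, where $v_0\in V_0$, the atoms have depths $j_\alpha\ge1$, and the $u_\alpha$ are the entries of the vectors $r^2y_{Q,t}(e)$. If $p\in Q$ and $(Q,t)$ has depth $j\ge1$, then $2^{j-1}r\le\bar D_C(p)$. For fixed $t$ and $p$, the reaches are distinct powers of two. Summing over such powers gives
$$\sum_\alpha|u_\alpha|j_\alpha\le\lambda\sum_p|e_p|\sum_{r\le\bar D_C(p)}r^2\Big(1+\log\frac{\bar D_C(p)}r\Big)\lesssim\lambda E_C(e).$$
Lemma 4 completes the proof, since $\lambda/\sqrt s=1/\sqrt{kLm}$. $\square$

*Proof of Theorem 5.* Call a cell of side $R$ *close* if it is $R$-close. Starting from $[0,\Delta)^d$, repeatedly split every close cell of side greater than one. We call the resulting cells the *leaves* of $C$. Each level has at most $3^d|C|$ close cells, so there are $\mathcal O(|C|L)$ leaves.

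A leaf is the root or has a close parent, so $D_Q^2\lesssim\kappa_CR^2$. If a leaf is not close, its points satisfy $R\le\bar D_C(p)$.

Put $\eta_t=t^{(d-3)/2}/\theta_t^2$ and $\Gamma=\sum_t\eta_t$. If $d\le2$, the $\eta_t$ increase geometrically up to $t=\rho$ and then decrease geometrically, so $\Gamma\lesssim\rho^{(d-3)/2}$. If $d\ge3$, then $\Gamma\le\lambda\tau^{(d-3)/2}$. In both cases,
$$\Gamma/\sqrt m\lesssim1/\tau.\tag{5}$$

Let $Q$ be a leaf that is not close, and let $e_Q$ be the restriction of $e$ to $Q$. We use (4), Lemma 6 and $\|a_1\|\lesssim D_Q^2$ in the first step below. In the second, we use (1), (5) and $\|y_{Q,t}(e)\|_1\le\|e_Q\|_1$.
$$\begin{aligned}|\langle f_C,e_Q\rangle|&\lesssim\kappa_CR^2\Big(\frac{\|e_Q\|_1}\tau+\sum_tt^{(d-3)/2}\|y_{Q,t}(e)\|\Big)\\&\lesssim\kappa_C\Big(\frac{R^2\|e_Q\|_1}\tau+\sum_t\eta_t\|z_{Q,t}(e)\|\Big).\end{aligned}$$
A close leaf contains only the grid point $p=o_Q$. For it, $|f_C(p)e_p|\lesssim|e_p|=\eta_1\|z_{Q,1}(e)\|$.

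We sum over the leaves, apply the Cauchy–Schwarz inequality for each $t$, and then use Lemma 7 and (5):
$$|\langle f_C,e\rangle|\lesssim\kappa_C\Big(\frac{E_C(e)}\tau+\Gamma\sqrt{kL}\,\|z(e)\|\Big)\lesssim\kappa_C\Big(\frac{E_C(e)}\tau+\Gamma\sqrt{kL}\,\|\Phi e\|\Big).$$
By the definition of $\kappa_C$, we have $\kappa_CE_C(e)\le\langle f_C,|e|\rangle$. A sufficiently large $\tau=\Theta(1/\varepsilon)$ now gives (2), with $K=\Theta(\Gamma\sqrt{kL})$ and $M\lesssim kL\tau^\beta\lambda^5$.

Next, $\kappa_C\,OPT\le d\operatorname{cost}(P,C)$. Indeed, if $\kappa_C>1$, then $\operatorname{cost}(P,C)\ge\kappa_C\Delta^2|P|$, while $OPT\le d\Delta^2|P|$. So under (3), the error $\delta=|\langle f_C,x-w\rangle|$ satisfies
$$\delta\le\tfrac\varepsilon8\big(2\operatorname{cost}(P,C)+\delta\big)+\tfrac\varepsilon2\operatorname{cost}(P,C).$$
This gives $\delta\le\varepsilon\operatorname{cost}(P,C)$.

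Finally, let $OPT=0$. If $P$ is empty, the coreset property gives $w=0$. Otherwise let $C$ be the support of $x$. The coreset $w$ is supported on $C$, so $E_C(x-w)=0$. Lemma 7 gives $z(x-w)=0$, and the blocks of the unit cells show that $w=x$. $\square$

**The Extraction Algorithm.** A solution of (3) can be found by a linear program with $\Delta^d$ variables. To avoid this size, we restrict the program to exponential grids [14] around a set $Y\subseteq U$, and we improve $Y$ iteratively.

Let $\Lambda$ be a power of two. We define a candidate set $X(Y)$ from the leaves of $Y$. A leaf of side $R_0\le\Lambda\tau$ contributes all its grid points. A larger leaf is divided into cells of side $h=R_0/(\Lambda\tau)$, and each such cell $Q$ contributes the points $o_Q+\{0,h-1\}^d$. Thus $|X(Y)|\lesssim|Y|L(\Lambda\tau)^d$.

**Algorithm 2:** Extraction of a coreset from $CF_P$ for nonempty $P$

```
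1  Set Y := {0};
2  repeat ⌈log(2ndΔ²)⌉ + 1 times
3      Minimize ‖Φx − Φw‖₁ over all w ≥ 0 on X(Y) of total weight |P|;
4      Reduce the support of w to at most M + 1 points,
       keeping Φw and the total weight (Carathéodory);
5      Set Y := support of w;
6  return w;
```

**Lemma 8.** *For a suitable $\Lambda\le M^{\mathcal O(1)}$, the output of Algorithm 2 satisfies (3).*

*Proof.* Consider a point $p\in P$ in a leaf of side $R_0>\Lambda\tau$. This leaf is not close, so $R_0\le\operatorname{dist}(p,Y)$. Distribute the weight of $p$ among the $2^d$ candidates of its cell of side $h$, using multilinear interpolation weights.

This preserves the sum of every function that is multilinear on that cell. In particular, it does not change the blocks of side $R\ge h\tau=R_0/\Lambda$. The change in the remaining blocks is a combination of atoms whose coefficients have absolute sum $\mathcal O(\lambda\rho^2R_0^2/\Lambda^2)$. Doing this for all points yields a feasible $\tilde w$ with
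$$\|\Phi(x-\tilde w)\|\lesssim\lambda\rho^2\operatorname{cost}(P,Y)/\Lambda^2.$$
Minimizing the $\ell_1$ norm instead of the Euclidean norm loses a factor of at most $\sqrt M$. So we can choose $\Lambda$ such that, in every round,
$$K\|\Phi(x-w)\|\le\zeta b,\qquad\text{where }b=\operatorname{cost}(P,Y),\quad\zeta=\varepsilon/(128d).\tag{6}$$

For centers in $[0,\Delta]^d$, inequality (2) now shows that the cost of either of $x$ and $w$ is at most twice the cost of the other plus $2\zeta b$. Take optimal centers for $P$ in this cube, and move each to the nearest point of the support $Y'$ of $w$. This multiplies the cost of $w$ by at most four. Therefore
$$\operatorname{cost}(P,Y')\le2\cdot4\,(2\,OPT+2\zeta b)+2\zeta b\le16\,OPT+b/2.$$
Initially $b\le nd\Delta^2$, so the last round starts with $b\le32\,OPT+1/2$. Since $b$ is an integer, this implies $b\le64\,OPT$. Then (6) gives (3). $\square$

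**Running Time.** The entries of $\Phi$ are dyadic rationals with $\mathcal O(\log(\Delta/\varepsilon))$ bits. So $CF_P$ and the seeds occupy $\mathcal O(M)$ words. An update touches $(L+1)\lambda$ blocks, and Algorithm 2 solves $\mathcal O(\log(n\Delta))$ linear programs of polynomial size.

If time is not a concern, extraction also fits into $\mathcal O(M)$ words. First search for a multiset with at most $k$ distinct points and the same Clustering Feature. If there is one, it equals $P$ by the last claim of Theorem 5. Otherwise $OPT\ge1/2$, and we search for a vector $w\ge0$ with at most $M+1$ nonzero one-word entries and $K\|\Phi(x-w)\|\le\varepsilon/(4d)$. Such a vector exists by Carathéodory's theorem and rounding, and it satisfies (3).

The seeds depend only on $d,k,\varepsilon$ and $\Delta$. Random seeds work for all streams simultaneously with probability at least $0.99$. Valid seeds can also be found deterministically in $\mathcal O(M)$ words, by enumerating the seeds and the subspaces that must be preserved. For each subspace, we test whether two matrices of order $\mathcal O(M)$ are positive semidefinite. Their entries can be recomputed on demand, and the signs of the coefficients of their characteristic polynomials can be computed in polylogarithmic additional space [2].

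**Corollary 9.** *Let $d$ be constant and $M=\mathcal O(k\log\Delta\cdot\varepsilon^{-\beta}\log^5(1/\varepsilon))$ as above. After an input-independent search for the seeds, DICO processes a dynamic stream deterministically in $\mathcal O(M)$ words. At any time, it can return a $(k,\varepsilon)$-coreset with positive weights and at most $M+1$ points. Updates and extraction take time polynomial in $M$ and $\log n$. With unrestricted time, the seed search and the extraction also run in $\mathcal O(M)$ words.*

## 4 The Lower Bound

We now show that the factor $k\varepsilon^{-\beta}$ is necessary. The algorithm need not be linear, and it need not output a coreset.

**Theorem 10.** *For every $d$ there are $\varepsilon_0,c_1>0$ such that the following holds for $k\ge2$, $\varepsilon\le\varepsilon_0$, $\Delta\ge c_1k^{1/d}/\varepsilon$ and $n\ge\Delta^{c_1}$. Suppose that after every dynamic stream of length at most $n$, the memory of a deterministic algorithm determines a $(1\pm\varepsilon)$-estimate of $\operatorname{cost}(P,C)$ for all center sets $C$. Then the algorithm uses $\Omega(k\varepsilon^{-\beta}\log n)$ bits.*

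Define
$$\operatorname{gap}_C(e)=\langle f_C,e\rangle-\varepsilon\langle f_C,|e|\rangle.$$
This function is positively homogeneous and superadditive. If it is positive, no estimate for $C$ is correct for both the positive part $e^+$ and the negative part $e^-$. We first show that every subspace of small codimension contains vectors with a positive gap.

**Lemma 11.** *Under the assumptions of Theorem 10, there are a set $U'\subseteq U$, a number $r_0=\Omega(k\varepsilon^{-\beta})$ and a random center set $C$ with $f_C\le\Delta^2$ on $U'$ such that the following holds. For every subspace $H\subseteq\mathbb R^{U'}$ of codimension at most $r_0$, with probability at least $1/2$ some nonzero $e\in H$ has $\operatorname{gap}_C(e)\ge\|e\|$.*

*Proof.* Let $q=d+2$, and let $t\le1/\varepsilon$ be a large integer chosen below. A *box* is a translate of
$$\{-q,\dots,dt\}\times\{0,\dots,t-1\}^{d-1},$$
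with local coordinates $(i,y)$. Let $V$ be the union of $\lfloor k/2\rfloor$ boxes, separated by a large constant multiple of $t$. Put $N=|V|=\Theta(kt^d)$. We obtain $U'$ by extending each box by $q$ steps in the first direction. By the assumption on $\Delta$, it fits into $U$.

Independently for each box, draw $b\in[0,t]$ and $\omega\in[0,1]^{d-1}$ uniformly, and place two centers at $(b,0)\pm t(1,-\omega)$. On the extended box, $f_C\lesssim t^2$, and $f_C$ equals a quadratic polynomial minus $2t\,|i-b-\langle\omega,y\rangle|$.

For $v=(i,y)\in V$, let $w_v\in\mathbb R^{U'}$ have the entry $(-1)^{j+1}\binom qj$ at $(i+j,y)$ for $0\le j\le q$, and zeros elsewhere. Differences of order $q$ annihilate quadratic polynomials. Hence $\langle f_C,w_v\rangle=2t\,a_v$, where
$$a_v=\psi(i-b-\langle\omega,y\rangle),\qquad\psi(u)=\sum_{j=0}^q(-1)^j\binom qj|u+j|.$$

The function $\psi$ is continuous and vanishes outside $(-q,0)$. The sum $\sum_{i\in\mathbb Z}\psi(i-\sigma)^2$ is continuous and periodic in $\sigma$. It is never zero, because $|i-\sigma|$ is not a polynomial on $\mathbb Z$. Since $0\le b+\langle\omega,y\rangle\le dt$, every line of a box contains all nonzero terms of the corresponding sum. Thus, for every outcome,
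$$\|a\|^2=\Theta(N/t),\qquad\|a\|_1\lesssim N/t.\tag{7}$$
Averaging over $b$ gives $|\mathbb Ea_v|\lesssim1/t$, and so $\|\mathbb Ea\|^2\lesssim N/t^2$.

We claim that the covariance matrix of $a$ has operator norm $\mathcal O(1/t)$. The boxes are independent, so it suffices to bound $\mathbb E\langle g,a\rangle^2$ for a vector $g$ supported on one box. Let
$$\hat g(\xi,\chi)=\sum_{i,y}g(i,y)\exp\big(-2\pi\sqrt{-1}\,(\xi i+\langle\chi,y\rangle)\big),\qquad F(\xi)=\int_{[0,1]^{d-1}}|\hat g(\xi,\chi)|^2d\chi.$$
Then $F$ has period one and $\int_0^1F=\|g\|^2$. The second derivative of $\psi$ is a combination of point masses, which gives
$$|\hat\psi(\xi)|=\frac{2\,|2\sin\pi\xi|^q}{(2\pi\xi)^2}\lesssim\min\{|\xi|^d,\xi^{-2}\}.$$
Extend the integral over $b$ to $\mathbb R$, apply Plancherel's theorem, and substitute $\chi=-\xi\omega$. By the periodicity of $\hat g$,
$$\begin{aligned}\mathbb E\langle g,a\rangle^2&\le\frac1t\int_{\mathbb R}|\hat\psi(\xi)|^2\int_{[0,1]^{d-1}}|\hat g(\xi,-\xi\omega)|^2\,d\omega\,d\xi\\&\le\frac1t\int_{\mathbb R}|\hat\psi(\xi)|^2\Big(\frac{\lceil|\xi|\rceil}{|\xi|}\Big)^{d-1}F(\xi)\,d\xi\\&\lesssim\frac1t\int_{\mathbb R}\frac{F(\xi)}{1+\xi^4}\,d\xi\lesssim\frac{\|g\|^2}t.\end{aligned}$$
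This proves the claim.

The subspace $\{u\in\mathbb R^V:\sum_vu_vw_v\in H\}$ has codimension at most $r_0$. Let $\Pi$ be the projection onto its orthogonal complement. By the bounds on the mean and the covariance, and by Markov's inequality, with probability at least $1/2$ we have
$$\|\Pi a\|^2\lesssim N/t^2+r_0/t.$$
In this event, put $u=a-\Pi a$ and $e=\sum_vu_vw_v\in H$. If $1/t$ and $r_0/N$ are below a small constant, then (7) gives
$$\langle a,u\rangle=\|a\|^2-\|\Pi a\|^2\ge c_2N/t,\qquad\|u\|_1\le\|a\|_1+\sqrt N\|\Pi a\|\lesssim N/t+\sqrt{Nr_0/t}.$$
Since $\|e\|_1\le2^q\|u\|_1$, we obtain
$$\operatorname{gap}_C(e)\ge N\Big(2c_2-\mathcal O\big(\varepsilon t+\varepsilon t^{3/2}\sqrt{r_0/N}\big)\Big).$$

Let $c_3>0$ be small. For $d\le2$, choose $t=\lfloor c_3\varepsilon^{-2/3}\rfloor$ and $r_0=c_3N$. For $d\ge3$, choose $t=\lfloor c_3/\varepsilon\rfloor$ and $r_0=N/t$. In both cases $r_0=\Omega(k\varepsilon^{-\beta})$, and the gap is at least $c_2N$. For small $\varepsilon_0$, this exceeds $\|e\|\le2^q\|a\|\lesssim\sqrt{N/t}$. $\square$

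The inputs that lead to one memory state need not form a subspace. The next lemma provides a substitute.

**Lemma 12.** *Let $A\subseteq\{0,\dots,B-1\}^N$ with $|A|\ge2^{-S}B^N$. There is a subspace $H$ whose codimension $r$ satisfies $r\log(B/(4N^{3/2}))\le S+1$, such that every $e\in H$ with $\|e\|\le1/(B\sqrt N)$ lies in $\operatorname{conv}(A-A)$.*

*Proof.* Let $X,X'$ be independent and uniform on $A$, with mean $\mu$ and covariance matrix $\Sigma$. Let $H$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least one. A vector $e$ as in the statement equals $\Sigma u$ for some $u$ with $\|u\|\le\|e\|$. So
$$e=\mathbb E\big[(X-X')\langle X-X',u\rangle/2\big].$$
The scalar factor lies in $[-1,1]$, and $A-A$ is symmetric. Hence $e\in\operatorname{conv}(A-A)$.

Suppose $r\ge1$, and let the rows of $W$ be an orthonormal basis of $H^\perp$. By Markov's inequality, at least half of the $x\in A$ satisfy $\|W(x-\mu)\|^2\le2N$. Choose a set $I$ of $r$ columns that maximizes $|\det W_I|$. By Cramer's rule, all entries of $W_I^{-1}W$ lie in $[-1,1]$. Thus $\|W_I^{-1}\|=\|W_I^{-1}W\|\le N$ in the operator norm.

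If two vectors of this half agree outside $I$, they therefore differ by at most $2\sqrt2N^{3/2}$ in each coordinate. It follows that $|A|\le2B^{N-r}(4N^{3/2})^r$, which is the claimed bound. $\square$

*Proof of Theorem 10.* Suppose the algorithm has at most $2^S$ memory states. Set
$$N=|U'|\le\Delta^d,\qquad B=\lfloor n^{1/10}\rfloor,\qquad T=17\Delta^4N^3B^4.$$
For large $c_1$, we have $2TNB\le n$ and $\log(B/(4N^{3/2}))=\Omega(\log n)$.

We run the algorithm for $T$ rounds. In each round we insert, in a fixed order, a multiset with multiplicity vector in $\{0,\dots,B-1\}^{U'}$. Given the state before round $i$, let $A_i$ be a largest set of vectors that lead to the same next state, and continue from that state. Then $|A_i|\ge2^{-S}B^N$, and all sequences in $A_1\times\dots\times A_T$ end in the same state.

Let $H_i$ be the subspace that Lemma 12 gives for $A_i$. If some $H_i$ has codimension greater than $r_0$, then $S=\Omega(r_0\log n)$ and we are done. Suppose that none does.

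By Lemma 11 and averaging, one center set $C$ works for at least half of the $H_i$. For these rounds, Lemma 12 gives a vector $e_i\in\operatorname{conv}(A_i-A_i)$ with $\operatorname{gap}_C(e_i)\ge1/(B\sqrt N)$. For the other rounds, put $e_i=0$.

Independently for each $i$, draw a pair $x_i,x_i'\in A_i$ with $\mathbb E(x_i-x_i')=e_i$. Let $e=\sum_i(x_i-x_i')$. Each coordinate of $e$ has variance at most $TB^2$, and $\operatorname{gap}_C$ is $2\Delta^2$-Lipschitz in the $\ell_1$ norm. By superadditivity,
$$\mathbb E\operatorname{gap}_C(e)\ge\frac T{2B\sqrt N}-2\Delta^2NB\sqrt T>0.$$

Fix an outcome with a positive gap. The streams $x_1,\dots,x_T$ and $x_1',\dots,x_T'$ reach the same state. Continue both by deleting the entrywise minimum of $\sum_ix_i$ and $\sum_ix_i'$, in the same order. Both streams are valid, have length at most $2TNB\le n$, and still end in the same state. Their final multisets are $e^+$ and $e^-$, so the estimate for $C$ is wrong for one of them. $\square$

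## 5 Adding Randomization

For $d\le2$, the exponent $\beta$ is already below two. For larger $d$, we use Clustering Features of lower accuracy and estimate the remaining error by sampling.

We combine Lemma 6 with the heavy cells of [9], the Count-Min sketch [7], and the following result of Jayaram and Woodruff [17]. For a dynamic stream whose length and universe size are at most $N$, one can use $\log^{\mathcal O(1)}N$ bits to draw a uniform element of the final multiset, up to total variation distance $1/N$.

**Theorem 13.** *Let $d\ge3$ be constant. There is a randomized algorithm that stores $k\,\varepsilon^{-2(d-1)/(d+1)}\log^{\mathcal O(1)}(n\Delta/\varepsilon)$ bits while reading a dynamic stream. For every fixed stream, a $(k,\varepsilon)$-coreset can be computed from these bits with probability at least $0.9$.*

*Proof.* It suffices to achieve error $\mathcal O(\varepsilon)$. Let $\ell=\log(n\Delta/\varepsilon)$. In this proof, $\tau$ is the least power of two with $\tau^{d+1}\ge c_4\ell^2/\varepsilon^2$, for a large constant $c_4$. As before, $\lambda=1+\log\tau$ and $m=\lambda^2\tau^{d-1}$. Let $G'$ be a sign matrix with $(\Delta(\tau+1))^d$ columns and $\mathcal O(m\ell)$ rows that satisfies (1).

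We maintain three structures. Each hash function below is pairwise independent, and all are chosen independently.

1. We run DICO with accuracy $1/2$.
2. For each $R$, we hash the cells of side $R$ into $\Theta(kL/\varepsilon)$ buckets and count the points in each bucket. We use $\Theta(L)$ repetitions.
3. For each $R$, we also hash the cells into $\Theta(k)$ buckets, with $\Theta(L)$ repetitions. A bucket with multiplicity vector $x'$ stores its number of points and $m$ independent samplers. For each $t$, it also stores $G'$ applied to the concatenation of the $y_{Q,t}(x')$ over all cells of side $R$, padded with zeros.

This takes $k(m+1/\varepsilon)\ell^{\mathcal O(1)}$ bits, which is within the stated bound. At a cost of $0.01$ in probability, we may treat all samples as exactly uniform.

If $OPT=0$, the first structure returns $P$ itself. Otherwise $OPT\ge1/2$, and it yields a number $T$ with $OPT/2\le kT\le3\,OPT/2$.

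*Choosing the cells.* Let $n_Q$ be the number of points in $Q$. Outside the at most $3^dk$ cells of side $R$ that are close to a fixed optimal center set, there are at most $2kT/R^2$ points. Let $\hat n_Q$ be the smallest count of a bucket of $Q$ in the second structure. Markov's inequality in each repetition and a union bound show that, with probability at least $0.99$, all cells satisfy
$$0\le\hat n_Q-n_Q\le\varepsilon T/(LR^2).$$

Call $Q$ *heavy* if $\hat n_Q\ge2T/R^2$. A heavy cell has $n_Q\ge T/R^2$, so each level has $\mathcal O(k)$ heavy cells. Starting from the root, split heavy cells of side greater than one, and let $\mathcal Q$ be the resulting partition.

Let $Q\in\mathcal Q$ have side $R_Q$, and let $Q'$ be its parent, or $Q$ itself if it is the root. Then $n_{Q'}=\Omega(T/R_Q^2)$. For the root this follows from $OPT\le d\Delta^2|P|$. For any $C$, all points of $Q'$ have distance at least $D_Q-\mathcal O(R_Q)$ from $C$. Hence $TD_Q^2/R_Q^2\lesssim\operatorname{cost}(P\cap Q',C)+T$, and summing gives
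$$T\sum_{Q\in\mathcal Q}D_Q^2/R_Q^2\lesssim L\operatorname{cost}(P,C).\tag{8}$$

The third structure is independent of $\mathcal Q$. Every $Q\in\mathcal Q$ of side greater than one has $n_Q<2T/R_Q^2$. By the same hashing argument, with probability at least $0.99$ each such $Q$ has a bucket that contains no other cell of $\mathcal Q$ and at most $3T/R_Q^2$ points. Fix such buckets.

*Estimating one cost.* Fix $C$, and let $F_Q$ equal $f_C-f_C(o_Q)$ on $Q$ and zero elsewhere. Then
$$\operatorname{cost}(P,C)=\sum_{Q\in\mathcal Q}\big(n_Qf_C(o_Q)+\langle F_Q,x\rangle\big).$$
By (8), replacing $n_Q$ by $\hat n_Q$ causes an error of $\mathcal O(\varepsilon)\operatorname{cost}(P,C)$. For unit cells, $F_Q$ vanishes on $U$.

For the other cells, the bound of Lemma 6 holds for the coefficients of $F_Q$, now including $t=1$. By duality and (1), the $\ell_\infty$ distance of any vector $a$ from the row space of $G'$ is
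$$\max\{\langle a,y\rangle:G'y=0,\ \|y\|_1\le1\}\le10\|a\|/\sqrt m.$$
Apply this to each coefficient vector in (4), extended by zeros. By (5), we obtain a function $g_Q$ with $|F_Q-g_Q|\lesssim D_QR_Q/\tau$ on all of $U$. The sum of $g_Q$ over the bucket of $Q$ is determined by the stored vectors.

We estimate the sum of $F_Q-g_Q$ over this bucket from its $m$ samples. The estimate is unbiased, and each sample contributes $\mathcal O(TD_Q/(R_Q\tau m))$ in absolute value. All samples are independent. By (8) and $kT\lesssim\operatorname{cost}(P,C)$, the squares of these bounds sum to
$$\mathcal O\big(L\operatorname{cost}(P,C)^2/(k\tau^2m)\big).$$
By Hoeffding's inequality, the total sampling error exceeds $\varepsilon\operatorname{cost}(P,C)$ with probability at most $2\exp(-\Omega(c_4k\ell))$.

*Handling all centers.* Consider the center sets whose coordinates are multiples of $\varepsilon^2/(n\Delta)$ and have absolute value $\mathcal O(\Delta/\varepsilon)$. There are $2^{\mathcal O(k\ell)}$ of them. For large $c_4$, all their estimates are accurate with probability at least $0.99$. Search for a multiset $P'$ on $U$ with $|P'|=|P|$ whose costs agree with these estimates up to a factor $1\pm\mathcal O(\varepsilon)$. The multiset $P$ qualifies, so the search succeeds.

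Now let $C$ be arbitrary. If all its centers have norm greater than $4\sqrt d\Delta/\varepsilon$, then $f_C$ is constant on $U$ up to a factor $1+\mathcal O(\varepsilon)$. Otherwise only centers of norm $\mathcal O(\Delta/\varepsilon)$ serve points of $U$, and rounding them changes the costs of $P$ and $P'$ by $\mathcal O(\varepsilon)=\mathcal O(\varepsilon\cdot OPT)$. In both cases the costs of $P$ and $P'$ agree up to a factor $1\pm\mathcal O(\varepsilon)$. Any $(k,\varepsilon)$-coreset of $P'$ is therefore a $(k,\mathcal O(\varepsilon))$-coreset of $P$. $\square$

**Remark.** Corollary 9 and Theorem 10 differ by a factor $\mathcal O(\log\Delta\cdot\log^5(1/\varepsilon))$. Our results concern memory, and we claim no gain in speed over BICO. In particular, the deterministic search for the seeds takes exponential time. For Theorem 13, we do not bound the time or working space of the final computation, and we do not claim that the exponent is optimal.
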